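\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Vol}{\mathrm{Vol}}

\title{A short proof of the validity of a stopping rule\\ for importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An importance sampling run can be ended once the confidence region for the quantity of interest is small enough. Agarwal, Vats, and Elvira showed that the region reported at this random time has asymptotically correct coverage. Their proof goes through a functional central limit theorem, and the classical alternative goes through Anscombe's theorem and a maximal inequality. We give a proof that needs none of these. We let the simulation continue to twice its asymptotic length and cancel the characteristic function of the extra samples. The resulting argument is the usual proof of the central limit theorem with one added line, a bounded form of Wald's fundamental identity.
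\end{abstract}

\section{Introduction}

Let $\pi$ be a probability density on $\mathcal{X}$, and let $h:\mathcal{X}\to\mathbb{R}^p$ be integrable under $\pi$. Importance sampling (IS) approximates
\begin{equation}
\mu_h := \int_{\mathcal{X}} h(x)\,\pi(x)\,dx
\end{equation}
by a weighted average of independent and identically distributed (iid) draws from a proposal density. To decide how many draws to take, \cite{ave} monitor a confidence ellipsoid for $\mu_h$ and stop when its relative size falls below a tolerance $\epsilon$. Their main theorem says that the coverage probability of the final ellipsoid tends to the nominal level as $\epsilon\to0$. The difficulty is that the same draws determine both the ellipsoid and the time at which it is reported.

There are two established ways around this difficulty. \cite{ave} follow \cite{gw} and \cite{vfj}: they pass to a functional central limit theorem (CLT), and then apply a functional delta method and a random change of time. Functional limit theorems also underlie recent extensions such as that of \cite{bgy}; see \cite{wk} for a review of stopping rules.

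The second way is older, and it is the simplest that we know of for iid draws. \cite{cr} show that the termination time is asymptotic to a nonrandom number $m$, and then invoke the theorem of \cite{anscombe}; \cite{nadas} extends their work to relative precision. One first proves the CLT for the centered partial sum $S_m$. One then transfers it to the random time by checking that, for every $\eta>0$,
\begin{equation}\label{eq:anscombe}
\lim_{\delta\to0}\,\limsup_{m\to\infty}\,
\Pr\Big\{\max_{|n-m|\le\delta m}\|S_n-S_m\|>\eta\sqrt m\Big\}=0\,.
\end{equation}
This is done with Kolmogorov's maximal inequality \citep{doeblin,renyi}. Both ways therefore control the path of the partial sums over a whole range of sample sizes.

Our contribution is a proof in which that step is absent. We keep the first observation of \cite{cr}, but we never compare the stopped sum with $S_m$. Instead we use the fact that the draws made after termination are independent of the decision to terminate. This gives an exact equation from which the limit of the characteristic function of the stopped sum can be read off. The fixed-sample CLT is not needed as a separate step.

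The equation is the fundamental identity of \cite{wald} for a bounded stopping time, and we derive it in one line. Related uses of characteristic functions are classical: \cite{robbins} treats sums whose length is independent of their terms, and \cite{mcleish} proves martingale CLTs using complex products of mean one. We claim no novelty for these tools or for the limit theorem they yield, only for the shorter route to the validity of the stopping rule.

Section~\ref{sec:is} fixes notation, Section~\ref{sec:stop} states the theorem and explains the idea, and Section~\ref{sec:ex} treats two variants of the rule. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:proof}.

\section{Importance Sampling and Its Estimation Error}\label{sec:is}

Let $\widetilde\pi=Z\pi$ be the unnormalized target, where $0<Z<\infty$, and let $q$ be a density that is positive wherever $\pi$ is. Draw $X_1,X_2,\dots$ iid from $q$ and put $w_i=\widetilde\pi(X_i)/q(X_i)$, so that $\E[w_1]=Z$. The self-normalized IS (SNIS) estimator and its covariance estimator are
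\begin{equation}
\widetilde\mu_n:=\frac{\sum_{i=1}^n w_i h(X_i)}{\sum_{i=1}^n w_i}\,,\qquad
\widehat\Omega_n:=\frac{n\sum_{i=1}^n w_i^2\,(h(X_i)-\widetilde\mu_n)(h(X_i)-\widetilde\mu_n)^T}{\left(\sum_{i=1}^n w_i\right)^2}\,.
\end{equation}
Both are taken to be zero if all $n$ weights vanish. Define
\begin{equation}
\xi_i:=\frac{w_i\,(h(X_i)-\mu_h)}{Z}\,,\qquad
S_n:=\sum_{i=1}^n\xi_i\,,\qquad
W_n:=\frac1{nZ}\sum_{i=1}^n w_i\,.
\end{equation}
The $\xi_i$ are iid with mean zero. Their covariance matrix $\Omega:=\E[\xi_1\xi_1^T]$ is the limiting SNIS covariance of \cite{ave}, and it is assumed to be finite and positive definite. By the strong law, $W_n\to1$ almost surely (a.s.), and whenever $W_n>0$,
\begin{equation}\label{eq:error}
\widetilde\mu_n-\mu_h=\frac{S_n}{nW_n}\,.
\end{equation}

\begin{remark}
The theorem of \cite{ave} takes as given that $\widehat\Omega_n\to\Omega$ a.s. This holds if $\E[w_1^2]<\infty$, as their Appendix assumes. Indeed, $e_n:=(\widetilde\mu_n-\mu_h)/Z\to0$ a.s.\ by \eqref{eq:error}, and
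\[
W_n^2\,\widehat\Omega_n=\frac1n\sum_{i=1}^n(\xi_i-w_ie_n)(\xi_i-w_ie_n)^T .
\]
Expand the product and apply the strong law to $\xi_i\xi_i^T$, $w_i\xi_i$, and $w_i^2$. We make no other use of $\E[w_1^2]<\infty$.
\end{remark}

\section{Using Wald's Identity to Justify Stopping}\label{sec:stop}

Fix $0<\alpha<1$, and write $\chi^2_{1-\alpha,p}$ for the $(1-\alpha)$-quantile of the $\chi^2_p$ distribution. The confidence ellipsoid after $n$ draws is
\begin{equation}
C_\alpha(n):=\left\{\mu\in\mathbb{R}^p:\ n(\widetilde\mu_n-\mu)^T\widehat\Omega_n^{-1}(\widetilde\mu_n-\mu)<\chi^2_{1-\alpha,p}\right\}.
\end{equation}
We take it to be empty when $\widehat\Omega_n$ is singular. If $|\cdot|$ denotes the determinant and $v_p$ the volume of the unit ball, then
\begin{equation}\label{eq:vol}
\Vol(C_\alpha(n))^{1/p}=\frac{\kappa\,|\widehat\Omega_n|^{1/(2p)}}{\sqrt n}\,,
\qquad\text{where }\kappa:=v_p^{1/p}\sqrt{\chi^2_{1-\alpha,p}}\,.
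\end{equation}
Let $R_n$ be a real-valued estimator, computed from $X_1,\dots,X_n$, of an attribute $R\in(0,\infty)$ of the problem. Given a finite minimum sample size $n^*$ and a tolerance $\epsilon>0$, the rule stops at
\begin{equation}\label{eq:rule}
T^*(\epsilon):=\inf\left\{n\ge1:\ \Vol(C_\alpha(n))^{1/p}+\epsilon R_nI(n<n^*)+n^{-1}\le\epsilon R_n\right\}.
\end{equation}
The following is Theorem~1 of \cite{ave}.

\begin{theorem}\label{th:main}
Suppose that $R_n\to R$ and $\widehat\Omega_n\to\Omega$ a.s. Then, a.s., $T^*(\epsilon)$ is finite for every $\epsilon>0$ and tends to infinity as $\epsilon\to0$. Moreover,
\[
\lim_{\epsilon\to0}\Pr\{\mu_h\in C_\alpha(T^*(\epsilon))\}=1-\alpha\,.
\]
\end{theorem}

Here is the idea. The time $T=T^*(\epsilon)$ is asymptotic to a nonrandom $m$. Let the simulation run on to time $2m$, and write
\[
\frac{S_{2m}}{\sqrt m}=\frac{S_T}{\sqrt m}+\frac{S_{2m}-S_T}{\sqrt m}\,.
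\]
The left side is asymptotically $\mathcal{N}_p(0,2\Omega)$. Given the run up to $T$, the last term is made of about $m$ fresh draws, so it is asymptotically $\mathcal{N}_p(0,\Omega)$ whatever happened before. A Gaussian characteristic function has no zeros, so this term can be cancelled, which leaves $\mathcal{N}_p(0,\Omega)$ for $S_T/\sqrt m$. The Appendix makes this precise.

\begin{remark}
The conditions $R>0$ and $|\Omega|>0$ are implicit in \cite{ave}. If $R_n\equiv R\le0$, the rule never stops. If $\Omega$ is singular, then a.s.\ so is every $\widehat\Omega_n$, and there is no ellipsoid to report.
\end{remark}

\begin{remark}\label{rem:wide}
\cite{ave} write $R_n(X)$ and $R(X)$ for the estimator and the attribute. One could read this notation more widely, allowing $R_n$ to be any real random variable, even one that depends on future draws, and $R\in(0,\infty)$ to be a measurable function of the entire sequence $X_1,X_2,\dots$. Appendix~\ref{app:wide} shows that the same method proves Theorem~\ref{th:main} under this reading too.
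\end{remark}

\section{Examples}\label{sec:ex}

The proof uses only two features of the procedure. The error has the form \eqref{eq:error}. The rule stops when a statistic $G_n$, which does not depend on $\epsilon$ and is a.s.\ asymptotic to a positive multiple of $\sqrt n$, first reaches $1/\epsilon$. The two other procedures of \cite{ave} share these features.

\subsection{Multivariate Effective Sample Size}

Suppose that the covariance matrix $\Sigma$ of $h$ under $\pi$ is finite and positive definite. By the strong law, the sample covariance $\widehat\Sigma_n$ of the $h(X_i)$, computed with normalized weights, converges to $\Sigma$ a.s. The rule recommended in practice stops at the first $n\ge n^*$ for which
\[
\widehat{\text{M-ESS}}:=n\left(|\widehat\Sigma_n|/|\widehat\Omega_n|\right)^{1/p}\ge\kappa^2/\epsilon^2\,.
\]
Take $G_n=(\widehat{\text{M-ESS}})^{1/2}/\kappa$, with $G_n=0$ if $n<n^*$ or $\widehat\Omega_n$ is singular. The proof then applies to this rule directly, without regarding it as an approximation of \eqref{eq:rule}.

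\subsection{Unnormalized Importance Sampling}

If $Z=1$ is known, one can replace $\widetilde\mu_n$ and $\widehat\Omega_n$ by the sample mean and sample covariance of the vectors $w_ih(X_i)$. Then \eqref{eq:error} holds with $\xi_i=w_ih(X_i)-\mu_h$ and $W_n=1$. Provided the covariance of this $\xi_1$ is finite and positive definite, the proof is unchanged.

\section{Discussion}

Anscombe's theorem allows the random index to depend on the future, which is why it needs the uniform estimate \eqref{eq:anscombe}. A rule that can be implemented looks only at the past. Once this is used, the window of sample sizes, the maximal inequality, and the double limit all disappear. Wald's second-moment equation \citep{crt} could also be used to bound $S_T-S_m$ after truncation, but that would still be a transfer argument added to a separately proved CLT. Cancelling characteristic functions does both jobs at once.

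The simplification depends on the independence of the draws, which holds throughout \cite{ave}. For Markov chain output, or for the general estimation processes of \cite{gw}, our argument does not replace the functional approach.

\appendix
\section{Appendix}

Besides the strong law, bounded convergence, and Slutsky's lemma, the proof uses the two facts behind the ordinary CLT. First, the characteristic function $\phi$ of $\xi_1$ satisfies $\phi(t)=1-t^T\Omega t/2+o(\|t\|^2)$ as $t\to0$. Second, pointwise convergence of characteristic functions to that of a given law implies convergence in distribution to that law (L\'evy's continuity theorem).

Let $\F_n=\sigma(X_1,\dots,X_n)$. By a stopping time we mean an a.s.\ finite random positive integer $\tau$ with $\{\tau=n\}\in\F_n$ for all $n$. Limits in $\epsilon$ are taken along an arbitrary sequence tending to zero.

\subsection{The SNIS Estimator at a Stopping Time}\label{app:lemma}

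\begin{lemma}\label{lem}
Suppose that $\widehat\Omega_n\to\Omega$ a.s. Let $m=m(\epsilon)\to\infty$ be nonrandom positive integers, and let $\tau=\tau(\epsilon)$ be stopping times with $\tau/m\to1$ a.s. Then $\Pr\{\mu_h\in C_\alpha(\tau)\}\to1-\alpha$.
\end{lemma}

\begin{proof}
Fix $t\in\mathbb{R}^p$ and put
\[
Y_n:=e^{\ii t^TS_n/\sqrt m}\,,\qquad \psi:=\phi(t/\sqrt m)\,,\qquad \gamma:=e^{-t^T\Omega t/2}\,.
\]
Since $\psi=1-t^T\Omega t/(2m)+o(1/m)$, we have $\psi^{\,j}\to\gamma^u$ for any positive integers $j=j(\epsilon)$ with $j/m\to u\in(0,\infty)$.

Let $N=\min(\tau,2m)$. For $n\le2m$, the variable $Y_nI(N=n)$ is $\F_n$-measurable, while $Y_{2m}/Y_n$ is independent of $\F_n$ and has mean $\psi^{2m-n}$. Hence
\begin{equation}\label{eq:wald}
\E[Y_{2m}]=\sum_{n=1}^{2m}\E[Y_nI(N=n)]\,\psi^{2m-n}=\E\big[Y_N\,\psi^{2m-N}\big]\,.
\end{equation}
The left side equals $\psi^{2m}$, which tends to $\gamma^2$. On the right side, a.s., $N=\tau$ eventually and $(2m-N)/m\to1$. Thus $Y_N\psi^{2m-N}-\gamma Y_\tau\to0$ a.s., and this difference has modulus at most $2$. By bounded convergence, $\gamma\,\E[Y_\tau]\to\gamma^2$. Cancelling $\gamma>0$ gives $\E[Y_\tau]\to\gamma$ for every $t$, so $S_\tau/\sqrt m\xrightarrow{d}\mathcal{N}_p(0,\Omega)$.

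Since $\tau\to\infty$, we have $W_\tau\to1$ and $\widehat\Omega_\tau\to\Omega$ a.s. In particular, both are invertible with probability tending to one. By \eqref{eq:error} and Slutsky's lemma,
\[
\sqrt\tau\;\widehat\Omega_\tau^{-1/2}(\widetilde\mu_\tau-\mu_h)
=\frac{\sqrt{m/\tau}}{W_\tau}\;\widehat\Omega_\tau^{-1/2}\,\frac{S_\tau}{\sqrt m}
\ \xrightarrow{d}\ \mathcal{N}_p(0,I_p)\,.
\]
The ellipsoid covers $\mu_h$ exactly when this vector lies in the ball $\{z:\|z\|^2<\chi^2_{1-\alpha,p}\}$. Under the limit law, the ball has probability $1-\alpha$ and its boundary has probability zero.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:proof}

\begin{proof}
It remains to locate $T=T^*(\epsilon)$, which we do as in \cite{cr}. Rearranging \eqref{eq:rule} gives
\[
T=\inf\{n\ge1:\ G_n\ge1/\epsilon\}\,,\qquad\text{where }
G_n:=\frac{R_n\,I(n\ge n^*)}{\Vol(C_\alpha(n))^{1/p}+n^{-1}}\,.
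\]
Each $G_n$ is finite and does not depend on $\epsilon$. By \eqref{eq:vol}, a.s.,
\[
G_n/\sqrt n\ \to\ c:=R\big/\big(\kappa|\Omega|^{1/(2p)}\big)\in(0,\infty)\,.
\]
On this event $T$ is finite because $G_n\to\infty$, and $T\to\infty$ because $T>n$ once $1/\epsilon>\max_{j\le n}G_j$. Dividing the inequalities $G_{T-1}<1/\epsilon\le G_T$ by $\sqrt T$ gives
\begin{equation}\label{eq:locate}
\epsilon^2\,T\to c^{-2}\quad\text{a.s.}
\end{equation}
Since $G_n$ is $\F_n$-measurable, $T$ is a stopping time. Apply Lemma~\ref{lem} with $\tau=T$ and $m=\lceil(c\epsilon)^{-2}\rceil$.
\end{proof}

\subsection{Details of Remark~\ref{rem:wide}}\label{app:wide}

This subsection is needed only for the wider reading in Remark~\ref{rem:wide}. The argument up to \eqref{eq:locate} is pathwise and remains valid. However, $U:=c^{-2}$ may now be random, and $T$ need not be a stopping time. The CLT for such indices is known \citep{bhr}; see also \cite{bcpr}. We obtain the coverage statement from \eqref{eq:wald} in two steps.

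\medskip\noindent\emph{Step 1: predict $m$ from an initial stretch of the run.}
Put
\[
k=\lceil1/\epsilon\rceil\,,\qquad U_k=-\log\E\big[e^{-U}\mid\F_k\big]\,,\qquad m=2k+\lceil U_k/\epsilon^2\rceil\,.
\]
L\'evy's upward theorem states that $\E[V\mid\F_k]\to V$ a.s.\ for every integrable function $V$ of $X_1,X_2,\dots$. Hence $\epsilon^2m\to U$ a.s. It follows that, a.s., $T/m\to1$, $k/m\to0$, and $S_k/\sqrt m=(S_k/k)(k/\sqrt m)\to0$.

Lemma~\ref{lem} holds with this random $m$ for stopping times $\tau\ge k$ with $\tau/m\to1$ a.s. Indeed, $m$ and $\psi$ are constants given $\F_k$, and $N\ge k$. The computation in \eqref{eq:wald}, performed conditionally on $\F_k$ and then averaged, therefore gives
\[
\E\big[Y_k\,\psi^{2m-k}\big]=\E[Y_{2m}]=\E\big[Y_N\,\psi^{2m-N}\big]\,.
\]
The left side tends to $\gamma^2$ by bounded convergence, and the rest of the proof of the lemma is unchanged.

\medskip\noindent\emph{Step 2: compare $T$ with two stopping times.}
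First-passage times are a classical means of handling extremes \citep[see, e.g.,][]{teicher}, and we apply them to the coverage event. Since $T/m\to1$ in probability, there are nonrandom $\delta=\delta(\epsilon)\in(0,1/2]$ with $\delta\to0$ such that
\[
J:=\{n\in\mathbb{N}:|n/m-1|\le\delta\}\qquad\text{satisfies}\qquad\Pr\{T\in J\}\to1\,.
\]
The finite set $J$ contains $m$, is determined by $\F_k$, and has no element below $k$. Let $\tau_0$ be the first $n\in J$ with $\mu_h\notin C_\alpha(n)$, and let $\tau_1$ be the first $n\in J$ with $\mu_h\in C_\alpha(n)$. In either case use $\max J$ if there is no such $n$. These are stopping times with $\tau_j\ge k$ and $|\tau_j/m-1|\le\delta$. On the event $\{T\in J\}$,
\[
I\{\mu_h\in C_\alpha(\tau_0)\}\ \le\ I\{\mu_h\in C_\alpha(T)\}\ \le\ I\{\mu_h\in C_\alpha(\tau_1)\}\,.
\]
By Step~1, the expectations of the two outer terms tend to $1-\alpha$. Hence so does $\Pr\{\mu_h\in C_\alpha(T)\}$. \qed

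\end{document}
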